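# Sharp thresholds in auxiliary problem principles for strongly quasiconvex equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on closed convex subsets of a reflexive Banach space. The bifunction is $\mu$-quasimonotone, with $\mu$ possibly negative, upper hemicontinuous in its first argument, and lower semicontinuous and strongly quasiconvex with modulus $\tau>0$ in its second. Let $\mu^*=-\tau$ if $\tau$ is a modulus of strong convexity, and $\mu^*=-3\tau/4$ otherwise. We prove the classical and Minty auxiliary problem principles in this setting, and a linearized Minty principle for $\mu\ge\mu^*$. For $\mu>\mu^*$, solutions exist without any coercivity assumption and gap functions give global error bounds. The corresponding existence result of Bigi and Passacantando requires strong convexity and $\mu>-\tau/2$. Both values of $\mu^*$ are best possible, and optimal error bound constants are found in the strongly convex case. The solution is unique if $\mu>-\tau/2$. For smooth problems on sets not contained in a line, it is unique for every $\mu>\mu^*$, unless all feasible points are solutions.

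**Keywords:** Equilibrium problem; auxiliary problem; weak quasimonotonicity; strong quasiconvexity; gap function; error bound.

**AMS Subject Classification:** 90C33; 47H05; 26B25; 49J40.

## 1. Introduction

An auxiliary problem principle states that a problem can be regularized without changing its solutions. The idea goes back to Cohen [1] and was brought to equilibrium problems by Mastroeni [2].

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem is

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge0\qquad\forall\,y\in C. \tag{EP}$$

For $\alpha\in\mathbb R$ and $x,y\in C$, put

$$f_\alpha(x,y):=f(x,y)+\frac\alpha2\|y-x\|^2,\qquad Df(x,y):=\limsup_{t\downarrow0}\frac{f(x,x+t(y-x))}{t}.$$

We compare the solution set $S(f)$ of (EP) with those of the classical, the Minty and the linearized Minty auxiliary problems:

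$$\begin{aligned}
S_\alpha(f)&:=\{x\in C: f_\alpha(x,y)\ge0\ \ \forall\,y\in C\},\\
M_\alpha(f)&:=\{x\in C: f_\alpha(y,x)\le0\ \ \forall\,y\in C\},\\
L(f)&:=\{x\in C: Df(y,x)\le0\ \ \forall\,y\in C\}.
\end{aligned}$$

Bigi and Passacantando [3] showed that, in $\mathbb R^n$, $S(f)=S_\alpha(f)$ for $\alpha\ge-\tau$ when the functions $f(x,\cdot)$ are $\tau$-convex with $\tau\ge0$. Adding upper hemicontinuity, they proved $S(f)=M_\alpha(f)$ for $\alpha\le2\mu$ when $f$ is $\mu$-pseudomonotone, with variants under monotonicity or concavity. They also obtained a unique solution when $f$ is $\mu$-monotone with $\mu>-\tau$, or $\mu$-quasimonotone with $\mu>-\tau/2$ and $\tau>0$. Their error bounds need monotonicity, pseudomonotonicity or concavity conditions.

Several other existence results are close to ours. Castellani and Giuli [4] treat weakly quasimonotone bifunctions under compactness or coercivity assumptions. Existence and uniqueness on unbounded sets are known for strongly pseudomonotone bifunctions [5]. They are also known for pseudomonotone bifunctions that are strongly quasiconvex in the second argument, in $\mathbb R^n$ [6, Proposition 3.1] and in Hadamard spaces [7, Section 3]. In metric spaces, the results of [8] offset weak monotonicity by strong convexity, and rely on a bound for the sum $f(x,y)+f(y,x)$.

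This paper determines how weak quasimonotonicity may be. We assume that $f$ is $\mu$-quasimonotone and that $f(x,\cdot)$ is strongly quasiconvex with modulus $\tau>0$, together with the semicontinuity conditions in (A) below. Put $\mu^*=-\tau$ if every $f(x,\cdot)$ is $\tau$-convex, and $\mu^*=-3\tau/4$ otherwise. The main results are the following.

- The Minty principle $S(f)=M_\alpha(f)$ holds for $\alpha\le2\mu$, without pseudomonotonicity or convexity. If $\mu\ge\mu^*$, then $S(f)=L(f)$, so that $S(f)$ is convex (Theorem 4.1).
- If $\mu>\mu^*$, then $S(f)\ne\emptyset$ and global quadratic error bounds hold (Theorems 3.3, 3.5 and 4.3).
- The solution is unique if $\mu>-\tau/2$. If $\mu>\mu^*$, $Df$ is given by a continuous operator and $C$ is not contained in a line, then $S(f)$ is a singleton or all of $C$ (Theorem 4.2).

Examples show that neither value of $\mu^*$ can be lowered in the first two statements. In the convex case, the range of negative moduli that guarantee existence is twice the one in [3, Corollary 3.4 b)], and quasimonotonicity turns out to have the same threshold as monotonicity. To our knowledge these results are new already in $\mathbb R^n$.

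Section 2 contains the main tool, which propagates a sign condition along a segment by steps of geometrically increasing length. Section 3 deals with the classical auxiliary problems, existence and the associated gap functions. Section 4 deals with the Minty problems, uniqueness and the Minty gap functions.

## 2. Convexity and monotonicity

The open segment between distinct points $u,w$ is denoted by $(u,w)$.

**Definition 1** Let $g:C\to\mathbb R$ and $\tau\in\mathbb R$. For $u,w\in C$ and $v\in(u,w)$, write $s=\|v-u\|$ and $t=\|w-v\|$. The function $g$ is *$\tau$-convex* if all such triples satisfy
$$g(v)\le\frac{t\,g(u)+s\,g(w)}{s+t}-\frac\tau2\,st,$$
and it is *$\tau$-quasiconvex* if they satisfy
$$g(v)\le\max\{g(u),g(w)\}-\frac\tau2\,st. \tag{1}$$

For $\tau>0$, (1) is Polyak's strong quasiconvexity [9]. It follows from $\tau$-convexity but does not imply convexity.

**Definition 2** Let $\mu\in\mathbb R$. As in [3], $f$ is *$\mu$-quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le-\mu\|y-x\|^2$ for all $x,y\in C$. It is *$\mu$-pseudomonotone* if $f(x,y)\ge0$ gives the same conclusion. It is *$\mu$-monotone* if $f(x,y)+f(y,x)\le-\mu\|y-x\|^2$ on $C\times C$.

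The first property is the weakest of the three. By contraposition it is equivalent to
$$f(x,y)>-\mu\|y-x\|^2\quad\Longrightarrow\quad f(y,x)\le0. \tag{2}$$

Our basic assumption is the following.

**(A)** There is $\tau>0$ such that every $f(x,\cdot)$ is $\tau$-quasiconvex and lower semicontinuous on $C$. Every $f(\cdot,y)$ is upper hemicontinuous, that is, $\limsup_{t\downarrow0}f(x+t(u-x),y)\le f(x,y)$ for all $x,u\in C$.

Lower semicontinuity is automatic for finite convex functions on $\mathbb R^n$. We speak of the *convex case* when every $f(x,\cdot)$ is $\tau$-convex, and we set
$$\sigma:=\begin{cases}\tau&\text{in the convex case,}\\ \tau/2&\text{otherwise,}\end{cases}\qquad \mu^*:=-\frac{\tau+\sigma}2,\qquad \theta:=\min\Big\{1,\frac{2(\mu-\mu^*)}{\tau}\Big\}.$$

The nonconvex part of the next lemma is due to Hadjisavvas and Lara [10, Theorem 4]. We include their short argument.

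**LEMMA 2.1** *Suppose (A) holds and let $g=f(x,\cdot)$ for some $x\in C$. If $u,v,w,s,t$ are as in Definition 1 and $g(u)\le g(v)$, then $g(w)\ge g(v)+(\tau st+\sigma t^2)/2$.*

*Proof.* In the convex case, replace $g(u)$ by $g(v)$ in the definition and rearrange.

Otherwise, let $v_i=v+(i/N)(w-v)$ for $0\le i\le N$. If $g(v_i)\ge g(u)$, the maximum in (1) for the triple $u,v_i,v_{i+1}$ must be attained at $v_{i+1}$. By induction,
$$g(v_{i+1})\ge g(v_i)+\frac\tau2\Big(s+\frac{it}N\Big)\frac tN,\qquad 0\le i<N.$$
Sum these inequalities and let $N\to\infty$. □

Two consequences of (A) will be used repeatedly. Suppose $f(x,u)\le0$. Then (1) gives, for $t\in[0,1]$,
$$f(x,x+t(u-x))\le-\frac\tau2t(1-t)\|u-x\|^2,\qquad Df(x,u)\le-\frac\tau2\|u-x\|^2. \tag{3}$$
If also $x\in(u,w)$ with $w\in C$, $s=\|x-u\|$ and $t=\|w-x\|$, then Lemma 2.1 gives
$$f(x,w)\ge\frac{\tau st+\sigma t^2}2,\qquad Df(x,w)\ge\frac{\tau st}2. \tag{4}$$
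By (3),
$$x\in S(f)\iff Df(x,y)\ge0\quad\forall\,y\in C. \tag{5}$$

The extended-valued function $Df(x,\cdot)$ is an upper limit of quasiconvex functions, so it is quasiconvex. In the convex case it is convex. Moreover, $Df(x,x)=0$ and $Df(x,x+\lambda(y-x))=\lambda Df(x,y)$ for $\lambda\in(0,1]$.

The key observation is that (2) and (4) can be applied alternately along a segment.

**LEMMA 2.2** *(Propagation). Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu\ge\mu^*$. Let $x,y\in C$ and $v\in(y,x)$ satisfy $f(y,v)>-\mu\|v-y\|^2$. Then*

*a) $Df(x,y)<0$;*

*b) $f(x,x+\theta(v-x))\le0$.*

*Proof.* Let $q=1-\theta\in[0,1]$. The definition of $\theta$ gives $q\tau+\sigma\ge-2\mu$. Put $s=\|v-y\|$, $R=\|x-v\|$ and $p(r)=v+r(x-v)/R$ for $r\in[-s,R]$.

Call an interval $[a,b]\subseteq[-s,R]$ with $a<b$ *good* if $f(p(b),p(a))\le0$. By (2), $[-s,0]$ is good. We claim that
$$[a,b]\text{ good},\quad b<c\le R,\quad q(c-b)<b-a\quad\Longrightarrow\quad[b,c]\text{ good}. \tag{6}$$
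Indeed, (4) yields
$$f(p(b),p(c))\ge\frac{\tau(b-a)(c-b)+\sigma(c-b)^2}2>\frac{q\tau+\sigma}2(c-b)^2\ge-\mu(c-b)^2,$$
and (2) applies.

a) Divide $[0,R]$ into finitely many consecutive intervals whose lengths are strictly decreasing and smaller than $s$. Lengths proportional to $N,N-1,\dots,1$ will do for large $N$. Since $q\le1$, all these intervals are good by (6). Thus $f(x,z)\le0$ for some $z\in(y,x)$. By (3), $Df(x,z)<0$, and hence $Df(x,y)<0$.

b) The case $\theta=0$ is trivial, so assume $q<1$. Fix $\lambda\in(q,1)$, let $r_k=\lambda^kR$, and choose $N\ge1$ with $r_N<s$. By (6), $[0,r_N]$ is good. So is $[r_N,r_{N-1}]$, because $q(r_{N-1}-r_N)<r_N$. Moreover,
$$q(r_{k-1}-r_k)<\lambda(r_{k-1}-r_k)=r_k-r_{k+1},$$
so downward induction shows that $[r_1,r_0]=[\lambda R,R]$ is good. This means $f(x,p(\lambda R))\le0$. Let $\lambda\downarrow q$ and use lower semicontinuity, noting that $p(qR)=x+\theta(v-x)$. □

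It is known that generalized monotonicity can pass from a bifunction to an associated variational inequality [11]. Here the linearization gains monotonicity: for $\mu>\mu^*$ it is strongly quasimonotone, even if $f$ is only weakly so.

**PROPOSITION 2.3** *(Monotonicity properties of $Df$). Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu\ge\mu^*$. If $x,y\in C$ satisfy $Df(y,x)>0$, then*

*a) $Df(x,y)<0$;*

*b) $f(x,x+\theta(y-x))\le0$;*

*c) $Df(x,y)\le-\tau\theta\|y-x\|^2/2$.*

*In particular, $Df$ is pseudomonotone and $(\tau\theta/2)$-quasimonotone.*

*Proof.* Since $Df(y,x)>0$, there are points $v^k\in(y,x)$ with $v^k\to y$ and $f(y,v^k)>-\mu\|v^k-y\|^2$. Lemma 2.2 gives a) and $f(x,x+\theta(v^k-x))\le0$. Lower semicontinuity gives b).

If $\theta=0$, then c) follows from a). Otherwise b) and (3) give $\theta\,Df(x,y)\le-\tau\theta^2\|y-x\|^2/2$. □

The last preliminary result needs no monotonicity. It extends [3, Theorem 4.1 b)] to strongly quasiconvex bifunctions.

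**LEMMA 2.4** *If (A) holds, then $L(f)\subseteq S(f)$ and $M_\alpha(f)\subseteq S(f)$ for every $\alpha\in\mathbb R$.*

*Proof.* Let $f(x,w)<0$. By upper hemicontinuity, $f(y,w)<0$ for all $y\in(x,w)$ close to $x$. By (4), both $Df(y,x)$ and $f(y,x)$ are then at least $\tau\|w-y\|\|x-y\|/2$. Hence $Df(y,x)>0$, and $f_\alpha(y,x)>0$ if $y$ is close enough to $x$. □

## 3. Classical auxiliary problems

The classical principle extends to assumption (A) by two known facts on strongly quasiconvex functions. Fixed points of the proximal map are minimizers [12], and minimizers satisfy a quadratic growth condition ([10, Corollary 9], [13]). In the convex case the statement is [3, Corollary 3.3].

**THEOREM 3.1** *(Classical auxiliary problem principle). If (A) holds, then $S(f)=S_\alpha(f)$ for every $\alpha\ge-\sigma$.*

*Proof.* If $f(x,u)<0$, then (3) gives $f_\alpha(x,x+t(u-x))<0$ for small $t>0$. Thus $S_\alpha(f)\subseteq S(f)$.

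Conversely, let $x\in S(f)$, $y\in C\setminus\{x\}$ and $v\in(x,y)$. Lemma 2.1 for the triple $x,v,y$ gives $f(x,y)\ge\sigma\|y-v\|^2/2$. Letting $v\to x$ yields $f_{-\sigma}(x,y)\ge0$. □

The bound on $\alpha$ is exact for both values of $\sigma$.

*Example 1* Let $C=[0,\infty)$ and $f(x,y)=\sigma(y^2-x^2)/2$. If $\sigma=\tau$, then $f(x,\cdot)$ is $\tau$-convex. If $\sigma=\tau/2$, it is $\tau$-quasiconvex, since $w^2-v^2\ge2(v-u)(w-v)$ for $0\le u<v<w$. In both cases $0\in S(f)\setminus S_\alpha(f)$ for $\alpha<-\sigma$.

We next ask when these equivalent problems have a solution. As usual (see, for instance, [14]), we first solve the problem on bounded sets, where related results are available [4].

We use Fan's lemma [15]. Let $K$ be a nonempty subset of a Hausdorff topological vector space and let $T(y)$, $y\in K$, be compact sets. If $\operatorname{conv}\{y^1,\dots,y^k\}\subseteq\bigcup_iT(y^i)$ for all finite families in $K$, then the sets $T(y)$ have a common point.

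**LEMMA 3.2** *Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu\ge\mu^*$. If $K\subseteq C$ is nonempty, bounded, closed and convex, then some $z\in K$ satisfies $f(z,y)\ge0$ for all $y\in K$.*

*Proof.* Let $b=|\mu|(\operatorname{diam}K)^2$ and, for $y\in K$,
$$T(y):=\{x\in K: f(y,y+t(x-y))\le bt^2\ \ \forall\,t\in(0,1)\}.$$
These sets are bounded, closed and convex, hence weakly compact.

Suppose that $x\in\operatorname{conv}\{y^1,\dots,y^k\}$ lies in no $T(y^i)$. Then for each $i$ there is $v^i\in(y^i,x)$ with $f(y^i,v^i)>-\mu\|v^i-y^i\|^2$. Lemma 2.2 a) and the quasiconvexity of $Df(x,\cdot)$ give the contradiction
$$0=Df(x,x)\le\max_iDf(x,y^i)<0.$$

By Fan's lemma, some $z$ belongs to every $T(y)$. Thus $Df(y,z)\le0$ for all $y\in K$. Lemma 2.4, applied with $K$ in place of $C$, completes the proof. □

Write $d(x):=\operatorname{dist}(x,S(f))$, with $d(x)=+\infty$ if $S(f)=\emptyset$.

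**THEOREM 3.3** *(Existence of solutions). Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu>\mu^*$.*

*a) If $x\in C$ and $0<R<d(x)$, then there is $z\in C$ such that*
$$\|z-x\|=R,\qquad Df(z,x)>0,\qquad f(x,x+\theta(z-x))\le0.$$

*b) $S(f)$ is nonempty.*

*Proof.* a) Let $z$ be given by Lemma 3.2 for $K=\{y\in C:\|y-x\|\le R\}$. Since $R<d(x)$, there is $w\in C$ with $f(z,w)<0$. By (3), $f(z,\cdot)$ is also negative on $(z,w)$. Hence neither $w$ nor any point of $(z,w)$ belongs to $K$, and so $\|z-x\|=R<\|w-x\|$.

For $t\in(0,1)$, put
$$x_t=z+t(x-z),\qquad\delta=\frac{tR}{\|w-x\|}\in(0,1),\qquad p=(1-\delta)x_t+\delta w.$$
Then $\|p-x\|\le(1-t)R+\delta\|w-x\|=R$. Therefore $p\in K$ and
$$0\le f(z,p)\le\max\{f(z,x_t),f(z,w)\}-\frac\tau2\delta(1-\delta)\|w-x_t\|^2.$$
Since $f(z,w)<0$, the maximum equals $f(z,x_t)$. Dividing by $t$ and letting $t\downarrow0$, we obtain
$$Df(z,x)\ge\frac{\tau R\,\|w-z\|^2}{2\|w-x\|}>0.$$
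The last assertion of a) follows from Proposition 2.3 b).

b) Fix $x\in C$. By lower semicontinuity, there is $\varepsilon>0$ such that $f(x,y)>-1$ for all $y\in C$ with $\|y-x\|\le\varepsilon$. If $f(x,u)\le0$ and $r=\|u-x\|>\varepsilon$, then (3) with $t=\varepsilon/r$ gives $\tau\varepsilon(r-\varepsilon)<2$. Thus the set $\{u\in C:f(x,u)\le0\}$ is bounded.

By a), this set contains a point at distance $\theta R$ from $x$ for every $R\in(0,d(x))$. Since $\theta>0$, it follows that $d(x)<+\infty$. □

The next two examples show that existence may fail at $\mu=\mu^*$, and that $S(f)$ may be nonconvex for any $\mu<\mu^*$.

*Example 2 (convex case)* Let $C=\mathbb R$ and $f(x,y)=\tau(y-x)^2/2+F(x)(y-x)$, so that $S(f)=F^{-1}(0)$. If $F\equiv1$, then $f$ is $(-\tau)$-monotone and $S(f)=\emptyset$. If $F=\varepsilon\operatorname{dist}(\cdot,\{0,1\})$ with $\varepsilon>0$, then $f$ is $(-\tau-\varepsilon)$-monotone and $S(f)=\{0,1\}$.

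*Example 3 (quasiconvex case)* By scaling, we may take $\tau=4$, so that $\mu^*=-3$. For $0<\ell/2\le r<\ell$, define
$$h_{\ell,r}(t)=\begin{cases}\max\{a(t),b(t)\},&|t|\le\ell,\\3t^2,&|t|\ge\ell,\end{cases}\qquad a(t)=-\frac{3\ell^2(t+r)}{\ell-r},\quad b(t)=t^2+2\ell t,$$
and let $h_{0,0}(t)=3t^2$. The value $h_{\ell,r}(t)$ depends continuously on $(\ell,r,t)$.

The affine function $a$ has slope at most $-6\ell$ and equals $3\ell^2$ at $-\ell$. Hence $a(t)\le3t^2$ for $t\ge-\ell$. It follows that $h=h_{\ell,r}$ has these properties:

- $h(t)\le3t^2$ for $t\le0$;
- $h\le0$ on $[-r,0]$ and $h<0$ on $(-r,0)$;
- $h(t)=t^2+2t\max\{\ell,t\}$ for $t\ge0$.

To see that $h$ is $4$-quasiconvex, let $u<v<w$ and $R=\max\{|u|,|w|\}$. If $R\ge\ell$, then
$$h(v)\le\max\{3v^2,v^2+2\ell v\}\le3R^2-2(R^2-v^2)\le\max\{h(u),h(w)\}-2(v-u)(w-v).$$
If $R<\ell$, both $a(u)-a(v)$ and $b(w)-b(v)$ are at least $2(v-u)(w-v)$, and (1) follows again.

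Now let $C=\mathbb R$ and $f(x,y)=h_{\ell(x),r(x)}(y-x)$ with continuous $\ell$ and $r$. Then (A) holds. For $x<y$ we have $f(y,x)\le3(y-x)^2$, and $f(y,x)>0$ forces $y-x>r(y)$. Therefore $f$ is $-(1+2k)$-quasimonotone, for a given $k\ge1$, provided that
$$y-x>r(y)\quad\Longrightarrow\quad\ell(x)\le k(y-x). \tag{7}$$

i) Take a continuous strictly increasing $\ell:\mathbb R\to(1,2)$ and define $r$ by $r(x+\ell(x))=\ell(x)$. Then $r$ is continuous and $\ell/2<r<\ell$. If $y=x'+\ell(x')$ and $y-x>r(y)$, then $x<x'$, so $\ell(x)<\ell(x')<y-x$. Thus (7) holds with $k=1$, and $f$ is $(-3)$-quasimonotone. Since $r>0$ everywhere, $S(f)=\emptyset$.

ii) Take $\ell=\varepsilon\operatorname{dist}(\cdot,\{0,1\})$ and $r=(1-\varepsilon)\ell$ with $0<\varepsilon\le1/2$. Then $S(f)=\{0,1\}$. Since $\ell$ is $\varepsilon$-Lipschitz, (7) holds with $k=\varepsilon+1/(1-\varepsilon)$, which tends to $1$ as $\varepsilon\downarrow0$.

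In Hilbert spaces the auxiliary problems allow us to drop the sign condition on the modulus of convexity. The existence statements in both parts of [3, Corollary 3.4] then become cases of a single result.

**COROLLARY 3.4** *Let $X$ be a Hilbert space and $\tau\in\mathbb R$. Suppose that every $f(x,\cdot)$ is lower semicontinuous and $\tau$-convex, every $f(\cdot,y)$ is upper hemicontinuous, and $f$ is $\mu$-quasimonotone with $\mu>-\tau$. Then the sets $S_\alpha(f)$, $\alpha\ge-\tau$, are equal and nonempty. In particular, (EP) has a solution if $\tau\ge0$.*

*Proof.* For $\tau>0$, use Theorems 3.1 and 3.3. If $\tau\le0$, then $g=f_{2\mu}$ is $(\tau+2\mu)$-convex in its second argument, and $\tau+2\mu>\mu>0$. By (2), $g(x,y)>0$ implies $g(y,x)\le\mu\|y-x\|^2$, so $g$ is $(-\mu)$-quasimonotone. The same theorems apply to $g$, and $S_\alpha(f)=S_{\alpha-2\mu}(g)$. □

### 3.1. *Gap functions*

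A gap function for (EP) is a function from $C$ to $[0,+\infty]$ whose zero set is $S(f)$. Under (A), Theorem 3.1 shows that
$$\varphi_\alpha(x):=\sup\{-f_\alpha(x,y):y\in C\}$$
is a gap function for every $\alpha\ge-\sigma$. The error bounds of [3, Theorem 3.8] need monotonicity or concavity, together with an upper bound on $\alpha$. The next one needs none of these.

**THEOREM 3.5** *(Error bound). Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu>\mu^*$. Then $\varphi_\alpha(x)\ge c_\alpha\,d(x)^2$ for all $x\in C$ and $\alpha\ge-\sigma$, where*
$$c_\alpha:=\frac{\theta^2}2\max_{0\le t\le1}\{\tau t-(\tau+\alpha)t^2\}=\begin{cases}\dfrac{\tau^2\theta^2}{8(\tau+\alpha)},&\alpha\ge-\tau/2,\\[2mm]-\alpha\theta^2/2,&\alpha<-\tau/2.\end{cases}$$

*Proof.* We may assume $d(x)>0$. For $0<R<d(x)$, Theorem 3.3 a) gives $u\in C$ with $\|u-x\|=\theta R$ and $f(x,u)\le0$. By (3), every $t\in[0,1]$ satisfies
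$$\varphi_\alpha(x)\ge-f_\alpha(x,x+t(u-x))\ge\tfrac12\,[\tau t(1-t)-\alpha t^2]\,\theta^2R^2.$$
Maximize over $t$ and let $R\uparrow d(x)$. □

For instance, in the convex case with $-\tau<\mu\le-\tau/2$ and $\alpha\ge-\tau/2$, the bound reads
$$\varphi_\alpha(x)\ge\frac{(\mu+\tau)^2}{2(\tau+\alpha)}\,d(x)^2.$$
In the convex case, $c_\alpha$ is optimal for all $\mu\in(-\tau,0]$ and $\alpha\ge-\tau$, as the next example shows. Positive values of $\mu$ are treated in Proposition 4.4.

*Example 4* Let $-\tau<\mu\le0$, $\theta=\min\{1,2(\mu+\tau)/\tau\}$, $C=[0,\infty)$ and
$$f(x,y)=\frac\tau2\big[(y-x)^2+\theta x\max\{y-x,-\theta x\}\big].$$
This bifunction is continuous and $\tau$-convex in $y$, and $S(f)=\{0\}$. For $t=y-x>0$,
$$f(x,y)=\frac\tau2(t^2+\theta xt),\qquad f(y,x)=\frac\tau2\big(t^2-\theta y\min\{t,\theta y\}\big).$$

If $\theta=1$, then $f(y,x)\le0$. If $\theta<1$, then $-\mu=\tau(2-\theta)/2$, so $f(y,x)\le-\mu t^2$. In this case $f(y,x)>0$ implies $t>\theta y$, that is, $\theta x<(1-\theta)t$, and then $f(x,y)\le-\mu t^2$. Thus $f$ is $\mu$-quasimonotone in both cases.

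For $\alpha\ge-\tau$, the function $f_\alpha(x,\cdot)$ is nonincreasing on $[0,(1-\theta)x]$ and nonnegative on $[x,\infty)$. Its minimum is therefore attained at some $y=x-t\theta x$ with $t\in[0,1]$. Substitution gives $\varphi_\alpha(x)=c_\alpha x^2$.

## 4. Minty auxiliary problems

In the convex case with $X=\mathbb R^n$, the inequalities defining $M_\alpha(f)$ are guaranteed to be convex for $\alpha\ge-\tau$. On the other hand, [3, Theorem 4.2 a)] requires $\alpha\le2\mu$. These ranges are disjoint when $\mu<-\tau/2$. The linearized problem gives a convex reformulation down to $\mu=-\tau$.

**THEOREM 4.1** *(Minty auxiliary problem principles). Suppose (A) holds and $f$ is $\mu$-quasimonotone.*

*a) $S(f)=M_\alpha(f)$ for every $\alpha\le2\mu$. In particular, $S(f)$ is closed.*

*b) If $\mu>-\sigma/2$, then $S(f)=M_\alpha(f)$ for every $\alpha\le\max\{2\mu,0\}$.*

*c) If $\mu\ge\mu^*$, then $S(f)=L(f)$. In particular, $S(f)$ is convex.*

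*Proof.* By Lemma 2.4, it suffices to show that any $x\in S(f)$ solves the auxiliary problems. For $y\in C\setminus\{x\}$, Theorem 3.1 gives $f(x,y)\ge\sigma\|y-x\|^2/2>0$.

a) Quasimonotonicity gives $f_{2\mu}(y,x)\le0$. The set $M_{2\mu}(f)$ is closed by lower semicontinuity.

b) Here $f(x,y)>-\mu\|y-x\|^2$, so (2) also gives $f(y,x)\le0$.

c) Since $Df(x,y)\ge0$, Proposition 2.3 a) excludes $Df(y,x)>0$. The set $L(f)$ is convex because each $Df(y,\cdot)$ is quasiconvex. □

Examples 2 and 3 ii) show that c) may fail for any $\mu<\mu^*$. In the convex case the ranges of $\alpha$ in a) and b) are exact as well.

*Example 5* If $\mu\le-\tau/2$, take $C=\mathbb R$ and $f(x,y)=-\mu(y-x)^2$. This bifunction is $\tau$-convex in $y$ and $\mu$-quasimonotone. Here $S(f)=\mathbb R$, while $M_\alpha(f)=\emptyset$ for $\alpha>2\mu$.

If $\mu>-\tau/2$, put $\beta=\max\{2\mu,0\}$, $C=[0,\infty)$ and
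$$f(x,y)=\frac\tau2(y-x)^2+\frac{\tau+\beta}2\,x(y-x). \tag{8}$$
For $x<y$ we have $f(y,x)\le-\beta(y-x)^2/2$, with equality if $x=0$. Hence $f$ is $\mu$-quasimonotone, and $0\in S(f)\setminus M_\alpha(f)$ for $\alpha>\beta$.

The linearized problem may be equivalent to (EP) when none of the convex regularized Minty problems is.

*Example 6* Let $C=[0,\infty)$ and $f(x,y)=(y-x)^2+x\max\{(y-x)/2,\ x/4-y\}$. The largest modulus of convexity is $\tau=2$, and $S(f)=\{0\}$. For $t=y-x>0$,
$$f(x,y)=t^2+xt/2,\qquad f(y,x)=t^2+y\max\{-t/2,\ t-3y/4\}\le4t^2/3.$$
If $t\le x$, then $f(y,x)\le0$. If $t>x$, then $f(x,y)\le3t^2/2$. Thus $f$ is $(-3/2)$-quasimonotone, and Theorems 3.3, 3.5 and 4.1 c) apply.

However, $f(y,0)=5y^2/4$, so Lemma 2.4 gives $M_\alpha(f)=\emptyset$ for all $\alpha>-5/2$. By Theorem 4.1 a) and [3, Theorem 4.2], the hypotheses of each existence result in [3] imply $S(f)\subseteq M_{-\tau}(f)$. So does the pseudomonotonicity assumed in [5–7]. None of those results covers this bifunction.

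Part a) of the next theorem shows that [3, Corollary 3.4 b)] remains true for strongly quasiconvex bifunctions. Example 5 shows that its threshold is exact. Part b) shows that smooth problems in dimension at least two behave better.

**THEOREM 4.2** *(Existence of a unique solution). Suppose (A) holds and $f$ is $\mu$-quasimonotone. Then (EP) has exactly one solution under either of the following conditions:*

*a) $\mu>-\tau/2$;*

*b) $\mu>\mu^*$, $C$ is not contained in a line, $S(f)\ne C$, and $Df(x,y)=\langle F(x),y-x\rangle$ on $C\times C$ for some continuous $F:C\to X^*$.*

The last requirement holds, with $F(x)=\nabla_yf(x,x)$, if $f$ is continuously differentiable.

*Proof.* Existence follows from Theorem 3.3. Suppose that $x^0\ne x^1$ are both solutions.

a) Let $z$ be their midpoint and $r=\|z-x^0\|$. By (1) and Theorem 4.1 a),
$$0=f(z,z)\le\max\{f(z,x^0),f(z,x^1)\}-\frac\tau2r^2\le-\Big(\mu+\frac\tau2\Big)r^2<0,$$
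a contradiction.

b) With $m=\tau\theta/2>0$, Proposition 2.3 c) reads
$$\langle F(y),x-y\rangle>0\quad\Longrightarrow\quad\langle F(x),x-y\rangle\ge m\|x-y\|^2. \tag{9}$$

*Step 1: reduction to a triangle.* Take $\bar x\in C\setminus S(f)$. By Lemma 2.4, some $w\in C$ satisfies $\langle F(w),\bar x-w\rangle>0$. The points of $C$ outside the line through $x^0$ and $x^1$ are dense in $C$, so we may assume that $w$ is one of them.

We claim that $\langle F(w),x^0-w\rangle<0$. Otherwise (9) applies to $y=w$ and every $x\in(x^0,\bar x)$. Letting $x\to x^0$ gives $\langle F(x^0),x^0-w\rangle\ge m\|x^0-w\|^2>0$, contrary to (5).

Let $\Delta$ be the triangle with vertices $x^0,x^1,w$, and let $Z$ be the solution set of (EP) with $\Delta$ in place of $C$. By Theorem 4.1 and (5), $Z$ is closed and convex, and
$$\langle F(y),z-y\rangle\le0\le\langle F(z),y-z\rangle\qquad\forall\,y\in\Delta,\ z\in Z. \tag{10}$$
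It contains $x^0$ and $x^1$, but not $w$.

Choose affine coordinates in the plane of $\Delta$ with $x^0=(-1,0)$, $x^1=(1,0)$ and $w=(0,1)$. From now on, $F=(F_1,F_2)$ denotes the restriction of the functional to the directions of this plane. After decreasing $m$, (9) holds on $\Delta$ for the Euclidean norm. The function
$$\zeta(a):=\max\{b:(a,b)\in Z\},\qquad a\in[-1,1],$$
is concave and nonnegative, and $\zeta(0)<1$. Hence $\zeta(a)<1-|a|$ on some open interval $I$ containing $0$.

*Step 2: an inequality above the tangents.* Let $\zeta$ be differentiable at $a\in I$ and put $p=(a,\zeta(a))$. We show that every $x\in\Delta$ lying strictly above the tangent to the graph at $p$ satisfies
$$\langle F(x),x-p\rangle\ge m\|x-p\|^2. \tag{11}$$

For large $k$, the point $y^k=p+(0,1/k)$ belongs to $\Delta\setminus Z$. So $F(y^k)\ne0$, by (5) applied on $\Delta$. Along a subsequence, $F(y^k)/\|F(y^k)\|$ converges to a unit vector $\nu$.

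By (10), $\langle\nu,z-p\rangle\le0$ for all $z\in Z$. Taking $z$ on the graph of $\zeta$ gives $\nu_1=-\nu_2\zeta'(a)$. Also, (10) with $y=y^k$ and $z=p$ gives $\nu_2\ge0$. Therefore $\nu$ is a positive multiple of $(-\zeta'(a),1)$, and $\langle\nu,x-p\rangle>0$. Thus (9) applies to $x$ and $y^k$ for large $k$ in the subsequence, and (11) follows in the limit.

*Step 3: the contradiction.* The right derivative $\zeta'_+$ is monotone, so by Lebesgue's theorem it has a finite derivative at some $a\in I$. In particular, $\zeta$ is differentiable at $a$. Fix any $\kappa>-(\zeta'_+)'(a)\ge0$. There are arbitrarily small $\delta>0$ such that $\zeta$ is differentiable at $a+\delta$ and $\zeta'(a)-\zeta'(a+\delta)\le\kappa\delta$.

Let $p$ and $p'$ be the points of the graph over $a$ and $a+\delta$. At the abscissa $a+\delta/2$, the tangents at these points exceed the chord by at most $\kappa\delta^2/2$. Hence
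$$x=\frac{p+p'}2+(0,\kappa\delta^2)$$
lies strictly above both tangents, and it belongs to $\Delta$ for small $\delta$. Adding (11) for $p$ and for $p'$ gives $2\kappa\delta^2F_2(x)\ge m\delta^2/2$. Letting $\delta\downarrow0$, we obtain
$$F_2(p)\ge\frac m{4\kappa}.$$

If $\zeta(a)>0$, this contradicts (10) with $z=p$ and $y=(a,0)$. If $\zeta(a)=0$, then $\zeta\equiv0$, since $\zeta$ is concave and nonnegative. Then $\kappa>0$ is arbitrary, which is impossible because $F_2(p)$ is finite. □

None of the four conditions in b) can be dropped.

*Example 7* The following bifunctions satisfy (A) in the convex case with $\tau=2$ and the Euclidean norm.

i) On $\mathbb R^2$, $f(x,y)=\|y-x\|^2+x_1(y_1-x_1)$ is $(-2)$-monotone, and $S(f)$ is a line.

ii) On $\mathbb R$, let $f(x,y)=(y-x)^2+\max\{x,0\}(y-x)$. If $f(x,y)>(y-x)^2$, then $0<x<y$ and $f(y,x)=-x(y-x)<0$. So $f$ is $(-1)$-quasimonotone, and $S(f)=(-\infty,0]$.

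iii) On $\mathbb R^2$, $f(x,y)=\|y-x\|^2$ is $(-1)$-quasimonotone, and $S(f)=\mathbb R^2$.

iv) On $\mathbb R^2$, let
$$f(x,y)=\|y-x\|^2+\max\{\lambda\langle x,y-x\rangle:\lambda\in\Lambda(x)\},$$
where $\Lambda(x)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $\|x\|<1$, $\|x\|=1$ or $\|x\|>1$. If $f(x,y)>\|y-x\|^2$, then $\|x\|\ge1$ and $\langle x,y-x\rangle>0$. Hence $\|y\|>1$ and $f(y,x)=-\langle x,y-x\rangle<0$. So $f$ is $(-1)$-quasimonotone, and $S(f)$ is the closed unit disc.

### 4.1. *Minty gap functions*

The functions
$$\psi_\alpha(x):=\sup\{f_\alpha(y,x):y\in C\},\qquad\omega(x):=\sup\{Df(y,x):y\in C\}$$
are nonnegative, with zero sets $M_\alpha(f)$ and $L(f)$. They are therefore gap functions in the ranges of Theorem 4.1. Under (A), $\omega$ is quasiconvex, and it is convex in the convex case.

**THEOREM 4.3** *(Error bounds). Suppose (A) holds and $f$ is $\mu$-quasimonotone with $\mu>\mu^*$. Then all $x\in C$ and $\alpha\in\mathbb R$ satisfy*
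$$\psi_\alpha(x)\ge\frac12\max_{0\le t\le1}\{\tau\theta\,t(1-t)+(\sigma+\alpha)t^2\}\ d(x)^2,\qquad\omega(x)\ge\frac{\tau\theta}8\,d(x)^2,$$
*and both constants are positive.*

*Proof.* We may assume $d(x)>0$. Let $0<R<d(x)$ and take $z$ from Theorem 3.3 a). For $t\in(0,1)$, put $y=x+t(z-x)$. Then $Df(z,y)=(1-t)Df(z,x)>0$. By Proposition 2.3 b), the point $u=y+\theta(z-y)$ satisfies $f(y,u)\le0$.

Now $y\in(u,x)$, $\|y-u\|=\theta(1-t)R$ and $\|x-y\|=tR$. Therefore (4) gives
$$f(y,x)\ge\tfrac12\,[\tau\theta\,t(1-t)+\sigma t^2]R^2,\qquad Df(y,x)\ge\tfrac12\,\tau\theta\,t(1-t)R^2.$$
Add $\alpha t^2R^2/2$ to the first inequality, take suprema over $t$, and let $R\uparrow d(x)$. The first constant is positive because the expression in braces is positive for small $t>0$. □

Unlike [3, Theorem 4.6], this bound is also effective for $\alpha\le-\tau$.

In the convex case with $-\tau<\mu\le0$, Example 4 gives equality in both bounds for every $\alpha$ allowed by Theorem 4.1. Indeed, points $y>x$ contribute nothing to $\psi_\alpha(x)$, the points $y=(1-t)x$ give exactly the displayed expression, and $Df(y,x)=\tau\theta\,y(x-y)/2$.

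For $\mu>0$, better constants follow from the standard device of testing along the segment to the solution (compare [16]).

**PROPOSITION 4.4** *Suppose every $f(x,\cdot)$ is $\tau$-convex with $\tau\ge0$, and let $x^*\in M_\beta(f)$ with $\beta>-\tau$. Then all $x\in C$ and $\alpha\in\mathbb R$ satisfy*
$$\begin{aligned}
\varphi_\alpha(x)&\ge\tfrac12\max_{0\le t\le1}\{(\tau+\beta)t-(\tau+\alpha)t^2\}\,\|x-x^*\|^2,\\
\psi_\alpha(x)&\ge\tfrac12\max_{0\le t\le1}\{(\tau+\beta)t(1-t)+(\tau+\alpha)t^2\}\,\|x-x^*\|^2.
\end{aligned}$$

*Proof.* Put $R=\|x-x^*\|$ and $y=x+t(x^*-x)$ with $t\in(0,1)$. By $\tau$-convexity,
$$f(x,y)\le t\,f(x,x^*)-\frac\tau2t(1-t)R^2,\qquad0\le(1-t)f(y,x)+t\,f(y,x^*)-\frac\tau2t(1-t)R^2.$$
Insert $f(x,x^*)\le-\beta R^2/2$ and $f(y,x^*)\le-\beta(1-t)^2R^2/2$. This gives the stated lower bounds for $-f_\alpha(x,y)$ and $f_\alpha(y,x)$ at each $t$. Take suprema over $t$. □

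In the convex case with $\mu>0$, Theorem 4.1 allows $\beta=2\mu$. The bifunction (8) then gives equality in the first bound for $\alpha\ge-\tau$, and in the second for $\alpha\le2\mu$. With the values of $\beta$ supplied by [3, Theorem 4.2], the choice $t=1$ already yields the bounds of [3, Theorems 3.8 and 4.6].

## 5. Conclusions

Under (A), weak quasimonotonicity and strong quasiconvexity can be applied alternately along a segment. If $\mu\ge\mu^*$, the resulting steps cover any distance, and this gives the linearized Minty principle. If $\mu>\mu^*$, the steps can grow geometrically, and this gives existence and error bounds. Table 1 collects the thresholds.

**Table 1.** Conditions for a $\mu$-quasimonotone bifunction satisfying (A). Each is best possible, by Examples 1, 2, 3 and 5.

| Property | $f(x,\cdot)$ $\tau$-convex | $f(x,\cdot)$ $\tau$-quasiconvex |
|---|---|---|
| $S(f)=S_\alpha(f)$ | $\alpha\ge-\tau$ | $\alpha\ge-\tau/2$ |
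| $S(f)=L(f)$; $S(f)$ convex | $\mu\ge-\tau$ | $\mu\ge-3\tau/4$ |
| existence and error bounds | $\mu>-\tau$ | $\mu>-3\tau/4$ |
| unique solution | $\mu>-\tau/2$ | $\mu>-\tau/2$ |

Optimality of the error bound constants, and of the range of $\alpha$ in the Minty principle, has been proved only in the convex case. Their best values for strongly quasiconvex bifunctions remain open.
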